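\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\begin{frontmatter}

\title{A short proof of mean field optimality for two core allocation policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A malleable job can run on any number of cores, at a speed given by a concave speedup function. Li, Harchol-Balter and Berg proposed two policies, FW-CAM and GLAM, for sharing cores among several classes of such jobs, and showed that they minimize the weighted mean response time in the mean field limit. Their proof for FW-CAM rests on the Li--Goldberg bound for the GI/GI/$n$ queue. Their proof for GLAM passes to a fluid limit, and assumes phase-type job sizes and a global attractor.

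We derive both theorems from one sample-path lemma, for which the only queueing result we quote is Kingman's single-server bound. The model is theirs: renewal arrivals with a finite second moment, i.i.d.\ job sizes with a finite third moment, and load below one. For FW-CAM we need the number of cores per job to stay bounded, which holds when the optimization problem defining the policy has a unique solution, as the original analysis supposes. For GLAM we keep the original strict concavity and strict sublinearity conditions, but need neither phase-type sizes nor a global attractor.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many computing jobs, such as model training runs and database queries, are \emph{malleable}: the scheduler chooses how many cores each one holds and may revise the choice at any time. Extra cores make a job faster but less efficient. The problem of Core Allocation to Malleable jobs (CAM) asks how to divide a fixed set of cores among arriving jobs so that their weighted mean response time is smallest.

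Li, Harchol-Balter and Berg~\cite{LHB} solved this problem in the mean field regime, where the arrival rates and the number of cores grow in proportion to a parameter $d$. This paper gives an elementary proof of their two optimality theorems.

\subsection{A Brief History of the Two Theorems}

Both theorems compare a policy with a relaxed problem in which only the time-average number of cores is limited. That problem is solved by giving every class a fixed number of cores per job, called its \emph{width}~\cite{rent}.

The first policy, FW-CAM, computes the widths for a slightly reduced budget and gives each class its own pool of cores. Every pool is then a GI/GI/$n$ queue whose load tends to one. The difficulty in \cite[Theorem~2]{LHB} is to show that waiting times nevertheless vanish, and this step is delegated to a deep bound of Li and Goldberg~\cite{LG}.

The second policy, GLAM, continually resets the widths through a market-clearing price. It is analyzed in \cite[Theorem~4 and Appendix~H]{LHB} by a separate argument, which finds the stationary point of a fluid ODE for phase-type job sizes. That this point attracts every trajectory is taken as a hypothesis.

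\subsection{Our Approach}

The two policies have a common feature. For suitable target widths, either every job holds at least its target, or the cores held \emph{within} the targets exceed the average demand by some slack $\gamma$. We show that this feature alone limits the mean delay per job to $O(d^{3/2}/\gamma^2)$, provided that the targets are bounded and $\gamma/d^{3/4}\to\infty$. The proof differentiates the square of one potential function and applies the Cauchy--Schwarz inequality. It never asks which jobs are being served, so it treats the first-come-first-served order of FW-CAM and the size-based priorities of GLAM alike.

\subsection{Our Contributions}

All results assume the model of Section~\ref{sec:setting}: concave speedup functions, load below one, and finite second and third moments for inter-arrival times and job sizes, respectively.

\begin{itemize}
\item (Sections~\ref{sec:prelim} and~\ref{sec:delay}) We prove the lower bound and the delay lemma directly. Apart from the strong law and the ergodic theorem, we quote only Kingman's inequality and the linear growth of the variance of a renewal count.
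\item (Section~\ref{sec:fw}) FW-CAM is mean field optimal for the whole range $3/4<\beta<1$ of its parameter, whenever its widths stay bounded. The appendix checks that this covers the setting of~\cite{LHB}, and treats the variant proposed there for infinite optimal widths.
\item (Section~\ref{sec:glam}) For the strictly concave, strictly sublinear speedup functions for which it is defined, GLAM comes within $O(d^{-1/6})$ of the optimum. The attractor and phase-type assumptions are not needed.
\end{itemize}

\section{Prior Work}

\subsection{Malleable jobs}

Earlier exact results for CAM concern a single speedup function, with exponential sizes~\cite{BDH} or with no arrivals~\cite{heSRPT}. Bodas et al.~\cite{Bodas} study the case where the speedup functions must be learned. Replacing a hard constraint by a time-average one is Whittle's idea~\cite{Whittle}. Our lower bound is a compressed form of the averaging argument in~\cite{rent}. The two policies, the convexity of the relaxed problem, and the link between its Lagrange multiplier and GLAM's price all come from~\cite{LHB}.

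\subsection{Bounds for multiserver queues}

Li and Goldberg~\cite{LG} bound the GI/GI/$n$ queue length through a dominating system whose servers never idle~\cite{GG}. Hong~\cite{Hong} analyzes the same system much more simply by a leave-one-out coupling. Hong's bound requires non-lattice service times with bounded mean residual life, so it cannot replace~\cite{LG} under a third-moment assumption. For first-come-first-served queues, both bounds are asymptotically far sharper than ours. Mean field optimality needs only a vanishing delay, and our proof gains its simplicity by aiming no higher.

Several of our ingredients are familiar. Squaring a workload goes back to Kingman~\cite{Kingman}. Comparison with one fast server underlies the work decomposition laws of~\cite{SGH,HS}. Infinite-server queues are a standard source of lower bounds; see, e.g.,~\cite{GG}. Drift arguments for nearly work-conserving policies appear in~\cite{WXH,HW} for multiserver jobs with exponential sizes, and our Definition~\ref{def:slack} is a malleable analogue of the $\delta'$-work-conserving policies of~\cite{HW}. We add two devices: a credit for each job, which copes with jobs that run faster than planned, and a potential term for the age of the current congested period, which removes any dependence on the service order.

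\section{Our Problem Setting}
\label{sec:setting}

\subsection{Job Classes}

There are $m$ classes. Class $i$ has a weight $c_i>0$, an inter-arrival distribution $A_i$ with mean $1/\lambda_i$, and a size distribution $X_i$ with positive mean. As in~\cite{LHB}, we assume $\E{A_i^2}<\infty$ and $\E{X_i^3}<\infty$. Put $\lambda=\sum_i\lambda_i$ and $\sigma_i=\lambda_i\E{X_i}$.

A job may hold any number $k\in\{0\}\cup[1,\infty)$ of cores. Its remaining size then falls at rate $s_i(k)$, where $s_i(0)=0$. On $[1,\infty)$ the speedup function $s_i$ is nondecreasing and concave, with $s_i(1)=1$ and $s_i(k)\le k$. It follows that $s_i$ is continuous there and that $s_i(k)/k$ is nonincreasing.\footnote{The list of assumptions in~\cite{LHB} displays this last property under the name of concavity. The lower bound in that paper uses concavity in the usual sense, and so does ours.}

\subsection{The Mean Field Regime}

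The $d$th system has an integer number $nd$ of cores and starts empty. Class-$i$ jobs arrive with i.i.d.\ gaps distributed as $A_i/d$. Their sizes are i.i.d.\ copies of $X_i$, independent of the arrival times. The load is below one, that is, $\sum_i\sigma_i<n$.

The letter $j$ always indexes jobs, and a class parameter with subscript $j$ refers to the class of job~$j$. Job $j$ arrives at time $a_j$, has size $x_j$, holds $k_j(t)$ cores at time $t$, and has response time $T_j$.

\subsection{Performance Metrics}

Let $\mathbb A(t)$ count the arrivals up to time $t$. For a policy $\pi$ in the $d$th system, let $\underline T_d^{\pi}$ and $\overline T_d^{\pi}$ be the lower and upper limits, as $t\to\infty$, of
\[
\frac1{\mathbb A(t)}\sum_{j:\,a_j\le t}c_jT_j .
\]
In~\cite{LHB} these limits are assumed to agree, and their common value is the weighted mean response time. A policy is \emph{mean field optimal} if the ratio of its weighted mean response time to that of any other policy is at most $1$ in the limit $d\to\infty$. We bound $\underline T_d^{\pi}$ from below and $\overline T_d^{\pi}$ from above, so we need not assume that they agree.

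Statements about sample paths hold almost surely. Constants in $O(\cdot)$ are deterministic and independent of $d$. For a nonnegative process $F$ we write
\[
\avg F=\limsup_{t\to\infty}\frac1t\int_0^tF(y)\,dy .
\]
This average is subadditive and satisfies the Cauchy--Schwarz inequality.

\section{Preliminaries: The relaxed problem and the arrival stream}
\label{sec:prelim}

\subsection{The lower bound}

Suppose that every class-$i$ job could start at once on $k_i\ge1$ cores. The weighted mean response time, and the mean number of busy cores divided by $d$, would be
\[
J(k)=\frac1\lambda\sum_i\frac{c_i\sigma_i}{s_i(k_i)}
\qquad\text{and}\qquad
C(k)=\sum_i\frac{\sigma_ik_i}{s_i(k_i)} .
\]
The relaxed problem with budget $b>\sum_i\sigma_i$ is
\begin{equation}
\Psi(b)=\inf\{J(k):\ k\in[1,\infty)^m,\ C(k)\le b\}.
\label{eq:relaxed}
\end{equation}

\begin{lemma}
\label{lem:lower}
The function $\Psi$ is convex, and hence Lipschitz near $n$. Every policy $\pi$ satisfies $\underline T_d^{\pi}\ge\Psi(n)$ for every $d$.
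\end{lemma}

\begin{proof}
Call a pair of vectors $(u,w)$ \emph{admissible} if $0<u_i\le w_i$ and $u_is_i(w_i/u_i)\ge\sigma_i$ for all $i$. Widths $k$ give the admissible pair $u_i=\sigma_i/s_i(k_i)$, $w_i=k_iu_i$. Conversely, an admissible pair gives widths $k_i=w_i/u_i$ with $J(k)\le\frac1\lambda\sum_ic_iu_i$ and $C(k)\le\sum_iw_i$. Therefore
\[
\Psi(b)=\inf\Big\{\frac1\lambda\sum_ic_iu_i:\ (u,w)\text{ admissible},\ \sum_iw_i\le b\Big\}.
\]
The perspective $u_is_i(w_i/u_i)$ of a concave function is concave. So the admissible pairs form a convex set, and $\Psi$ is convex.

Now suppose $\underline T_d^{\pi}<\infty$, fix $\epsilon\in(0,1)$, and let $t\to\infty$ along a sequence attaining this lower limit. Consider the jobs that arrive by time $t$. Their total response time is at most a multiple of $t$, so only boundedly many of them are unfinished at time $(1+\epsilon)t$. The largest of their sizes is $o(t)$. Hence, for large $t$, those of class $i$ that finish by $(1+\epsilon)t$ have total size at least $(1-\epsilon)d\sigma_it$.

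Let $U_i$ be the total time that these finished jobs spend running, and $W_i$ the total core-time they use. By Jensen's inequality their total size is at most $U_is_i(W_i/U_i)$. So $(U,W)/((1-\epsilon)dt)$ is admissible. Since $\sum_iW_i\le nd(1+\epsilon)t$,
\[
\sum_{j:\,a_j\le t}c_jT_j\ \ge\ \sum_ic_iU_i\ \ge\ (1-\epsilon)\,d\lambda t\;\Psi\Big(\frac{1+\epsilon}{1-\epsilon}\,n\Big).
\]
Divide by $\mathbb A(t)\sim d\lambda t$, let $t\to\infty$, and then let $\epsilon\to0$. \qed
\end{proof}

\subsection{Fluctuations of the arrival stream}

We quote two classical facts.
\begin{itemize}
\item[(K)] If a random walk started at $0$ has i.i.d.\ steps with mean $-\mu<0$ and finite variance $v$, then its supremum has mean at most $v/(2\mu)$~\cite{Kingman}.
\item[(R)] If a stationary renewal process has gaps $A$ with mean $1/\nu$, then its number of points in an interval of length $y$ has variance at most $2\nu^3\E{A^2}y$.
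\end{itemize}
For (R), the variance equals $\nu\int_0^y(2U(z)-2\nu z-1)\,dz$, where $U$ is the renewal function including the point at $0$~\cite{DVJ}, and Lorden's inequality~\cite{Lorden} gives $U(z)\le\nu z+\nu^2\E{A^2}$.

\begin{lemma}
\label{lem:input}
Give the class-$i$ jobs of the $d$th system i.i.d.\ marks $Y_j\ge0$, independent of the arrival times, with $\E{Y^2}=O(1)$.
\begin{itemize}
\item[(a)] Let $H_i(t)$ be the workload of an initially empty single-server queue of speed $d\lambda_i\E Y+\sqrt d$, to which job $j$ brings work $Y_j$. Then $\avg{H_i}=O(\sqrt d)$.
\item[(b)] Let $Z_i(t)$ be the number of these jobs with $a_j\le t<a_j+Y_j$. Then $\avg{(Z_i-d\lambda_i\E Y)^2}=O(d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend the marked arrivals to negative times. This can only increase $H_i$, and it changes $Z_i$ on $[0,\infty)$ only for a finite time. By the ergodic theorem (see, e.g.,~\cite{BB}), it is enough to bound the corresponding expectations at time $0$ for the stationary arrival process.

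(a) The workload is at most the mark of the latest arrival plus the work that this arrival found. The latter is the supremum of a random walk with steps distributed as $Y-(\lambda_i\E Y+d^{-1/2})A_i$. These steps have mean $-1/(\lambda_i\sqrt d)$ and variance $O(1)$, so (K) gives the claim.

(b) Given the arrival times, $Z_i(0)$ is a sum of independent indicators. Its conditional variance is therefore at most its conditional mean, which is
\[
M=\int\#\{j:-y<a_j\le0\}\ \mathbf P(Y\in dy).
\]
We have $\E M=d\lambda_i\E Y$, and Jensen's inequality and (R) give $\Var M\le2d\lambda_i^3\E{A_i^2}\E Y$. Hence $\Var Z_i(0)\le\E M+\Var M=O(d)$. \qed
\end{proof}

\section{One delay bound for both policies}
\label{sec:delay}

\subsection{Defining slack}

Fix a set of classes. In this section, all jobs and all sums refer to these classes only. Give class $i$ a \emph{target width} $\kappa_i\ge1$, which may depend on $d$, and put
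\[
S_j=\frac{x_j}{s_j(\kappa_j)},\qquad R=d\sum_i\frac{\sigma_i\kappa_i}{s_i(\kappa_i)} .
\]
Thus $S_j$ is the running time of job $j$ at its target width, and $R$ is the mean demand for cores at these widths. We consider policies whose allocations are right-continuous and change only at arrivals and departures.

\begin{definition}[Slack]
\label{def:slack}
A time is \emph{free} if every job present holds at least its target width, and \emph{congested} otherwise. For $0<\gamma\le nd-R$, a policy has \emph{slack} $\gamma$ if at every congested time $t$,
\[
\sum_{j\text{ present}}\min\{k_j(t),\kappa_j\}\ \ge\ R+\gamma .
\]
\end{definition}

\subsection{Intuition behind the bound}

Measure work in core-time at the target widths, so that it arrives at mean rate $R$. At congested times it drains at rate at least $R+\gamma$. At free times, if it is counted suitably, it drains at least as fast as in an infinite-server system, whose rate typically falls short of $R$ by only $O(\sqrt d)$. So congestion removes a backlog quickly and free time rebuilds it slowly, which makes congestion rare. To control the \emph{length} of congested periods as well, we spend half of the slack on a clock that runs during them.

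\subsection{The delay lemma}

\begin{lemma}
\label{lem:delay}
Suppose that the target widths are bounded uniformly in $d$, and that the policy has slack $\gamma$, where $\eta:=d^{3/2}/\gamma^2\to0$. Then for all large $d$,
\[
\limsup_{t\to\infty}\frac1{d\,t}\sum_{j:\,a_j\le t}(T_j-S_j)^+=O(\eta).
\]
\end{lemma}

\begin{proof}
Put $\delta=m\sqrt d$, and take $d$ so large that $\delta\le\gamma/4$. Let $\chi(t)$ be the indicator of congestion. Let $\theta(t)$ be the age of the current congested period, with $\theta=0$ at free times.

\medskip\noindent\textbf{Step 1: Credits.}
When job $j$ arrives, open a credit $v_j=\kappa_jS_j$ for it. Until it reaches zero, the credit falls at rate $\min\{k_j(t),\kappa_j\}$ while the job is present, and at rate $\kappa_j$ after the job has left. Let $V=\sum_jv_j$, and let $B$ be the rate at which $V$ is falling.

Because $s_j(k)$ is nondecreasing and $s_j(k)/k$ is nonincreasing,
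\[
\frac{\kappa_j}{s_j(\kappa_j)}\,s_j(k)\ \ge\ \min\{k,\kappa_j\}\qquad\text{for every allocation }k .
\]
So $v_j$ is always at least $\kappa_j/s_j(\kappa_j)$ times the remaining size of job $j$, and every unfinished job has positive credit. Hence
\begin{equation}
B\ge R+\gamma\quad\text{at congested times.}
\label{eq:Bcong}
\end{equation}
A credit never falls faster than $\kappa_j$, so it is positive throughout $[a_j,a_j+S_j)$. At a free time every positive credit falls at rate exactly $\kappa_j$. Hence
\begin{equation}
B=\sum_{j:\,v_j>0}\kappa_j\ \ge\ Z:=\sum_{j:\,a_j\le t<a_j+S_j}\kappa_j\quad\text{at free times.}
\label{eq:Bfree}
\end{equation}
Lemma~\ref{lem:input}(b), applied to each class with marks $S_j$, gives $\avg{(Z-R)^2}=O(d)$.

\medskip\noindent\textbf{Step 2: The potential.}
Let $H=\sum_iH_i$ be the total workload of the queues of Lemma~\ref{lem:input}(a) with marks $\kappa_jS_j$. Then $H$ has the same jumps as $V$, it falls at rate at most $R+\delta$, and $\avg H=O(\sqrt d)$. Define
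\[
G=V-H+\frac\gamma2(1+\theta).
\]
This function is piecewise linear. Its only jumps are downward, at the ends of congested periods, and between jumps
\[
G'\le R+\delta-B+\frac\gamma2\chi .
\]
By~\eqref{eq:Bcong}, $G'\le-\gamma/4$ at congested times. So $G$ can rise only at free times with $B<R+\delta$. Let $\phi$ be the indicator of these times. By~\eqref{eq:Bfree}, almost everywhere
\[
\Big(\tfrac12(G^+)^2\Big)'\ \le\ -\frac\gamma4\,G^+\chi+G^+\phi\,\big(\delta+|Z-R|\big).
\]
Integrate over $[0,t]$ and divide by $t$. As $(G^+)^2$ is nonnegative and never jumps up, Cauchy--Schwarz yields
\begin{equation}
\frac\gamma4\avg{G^+\chi}\ \le\ \avg{(G^+)^2\phi}^{1/2}\cdot O(\sqrt d).
\label{eq:drift}
\end{equation}

\medskip\noindent\textbf{Step 3: The potential is small when it can rise.}
When $\phi=1$, at most $B\le nd$ credits are positive, by~\eqref{eq:Bfree}. Therefore
\[
(G^+)^2\phi\ \le\ (2V^2+\gamma^2)\,\phi\ \le\ 2nd\sum_jv_j^2\phi+(nd)^2 .
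\]
At free times a positive credit falls at rate at least $1$, so $\int_{a_j}^\infty v_j^2\phi\le(\kappa_jS_j)^3/3$. The strong law and $\E{X_i^3}<\infty$ give $\langle\sum_jv_j^2\phi\rangle=O(d)$. Thus $\avg{(G^+)^2\phi}=O(d^2)$, and~\eqref{eq:drift} becomes $\avg{G^+\chi}=O(d^{3/2}/\gamma)$. Since $\gamma\le nd$, we also have $\avg H=O(d^{3/2}/\gamma)$. As $\frac\gamma2(1+\theta)\le G^++H$, we conclude that
\begin{equation}
\avg{(1+\theta)\chi}=O(\eta).
\label{eq:age}
\end{equation}

\medskip\noindent\textbf{Step 4: From congestion to delay.}
Let $N(t)$ be the number of jobs present. Just before a congested period every job holds a core, so at most $nd$ jobs are present. Let $\widetilde H$ be the total workload of the queues of Lemma~\ref{lem:input}(a) with marks $1$. At most $(d\lambda+\delta)\theta+\widetilde H(t)$ jobs arrive during $[t-\theta,t]$. By~\eqref{eq:age} and $\gamma\le nd$,
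\begin{equation}
\avg{N\chi}\ \le\ \avg{\big(nd+(d\lambda+\delta)\theta\big)\chi}+\langle\widetilde H\rangle=O(d\eta+\sqrt d)=O(d\eta).
\label{eq:number}
\end{equation}

Job $j$ is present for at most $S_j$ units of free time, so $(T_j-S_j)^+$ is at most the congested time for which it is present. For large $d$, \eqref{eq:age} gives $\avg\chi<1/4$. For large $t$, the interval $[t,2t]$ then contains at least $t/2$ units of free time. Since $\max_{a_j\le t}S_j=o(t)$, all jobs that arrive by time $t$ leave by time $2t$. Hence
\[
\sum_{j:\,a_j\le t}(T_j-S_j)^+\ \le\ \int_0^{2t}N\chi ,
\]
and~\eqref{eq:number} completes the proof. \qed
\end{proof}

\section{The first policy: FW-CAM}
\label{sec:fw}

\subsection{Defining FW-CAM}

\begin{definition}[FW-CAM~\cite{LHB}]
Fix $\beta\in(3/4,1)$. In the $d$th system, let $\kappa$ solve~\eqref{eq:relaxed} with budget $b_d=n-n^\beta d^{\beta-1}$. Put $R_i=d\sigma_i\kappa_i/s_i(\kappa_i)$, and reserve $n_i=nd\,R_i/\sum_hR_h$ cores for class $i$. Class-$i$ jobs start in order of arrival, each as soon as $\kappa_i$ cores of this pool are idle, and keep those cores until they finish.
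\end{definition}

The definition presupposes that~\eqref{eq:relaxed} has a solution. All we use about the chosen solutions is that they stay bounded as $d\to\infty$. If every $s_i(k)=o(k)$, this is immediate from $\kappa_i/s_i(\kappa_i)\le n/\sigma_i$. For general speedup functions it holds whenever~\eqref{eq:relaxed} has a unique solution at budget $n$, as is supposed in~\cite{LHB}; see Lemma~\ref{lem:bounded} in the appendix.

\subsection{The mean field optimality of FW-CAM}

\begin{theorem}
\label{thm:fw}
Suppose that the widths of FW-CAM stay bounded, as they do if every $s_i(k)=o(k)$ or if~\eqref{eq:relaxed} has a unique solution at budget $n$. Then FW-CAM is mean field optimal, and for large $d$,
\[
\overline T_d^{\,\textup{FW-CAM}}\le\Psi(n)+O\big(d^{\beta-1}+d^{3/2-2\beta}\big).
\]
\end{theorem}

\begin{proof}
Consider class $i$ alone, with target width $\kappa_i$. While one of its jobs waits, more than $n_i-\kappa_i$ cores are held by class-$i$ jobs running at exactly that width. So the policy has slack $\gamma=n_i-\kappa_i-R_i$, once this number is positive. Since $\sum_hR_h\le nd-(nd)^\beta$ and $R_i\ge d\sigma_i$,
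\[
n_i-R_i=R_i\,\frac{nd-\sum_hR_h}{\sum_hR_h}\ \ge\ d\sigma_i(nd)^{\beta-1}.
\]
Thus $\gamma=\Omega(d^\beta)$, and Lemma~\ref{lem:delay} applies with $\eta=O(d^{3/2-2\beta})\to0$.

By the strong law, the long-run average of $c_jS_j$ over all jobs is $J(\kappa)=\Psi(b_d)$. Adding the delays of the $m$ classes gives
\[
\overline T_d^{\,\textup{FW-CAM}}\le\Psi(b_d)+O(d^{3/2-2\beta}).
\]
By Lemma~\ref{lem:lower}, $\Psi(b_d)=\Psi(n)+O(d^{\beta-1})$, and no policy does better than $\Psi(n)$. Finally, bounded widths keep $J(\kappa)$ away from zero, so $\Psi(n)>0$ and the ratio in the definition of optimality is at most $1+o(1)$. \qed
\end{proof}

\section{The second policy: GLAM}
\label{sec:glam}

\subsection{Defining GLAM}

GLAM is defined in~\cite{LHB} under the following strictness conditions on every class, where $s_i'(1)$ is the right derivative:
\begin{equation}
s_i'(1)<1,\qquad s_i(k)=o(k),\qquad s_i''(k)<0\ \text{ for all }k>1 .
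\label{eq:strict}
\end{equation}
Put
\[
f_i(k)=\frac{s_i'(k)}{s_i(k)-ks_i'(k)},\qquad
g_i(\ell)=\begin{cases}f_i^{-1}(\ell/c_i)&\text{if }0<\ell<c_if_i(1),\\ 1&\text{if }\ell\ge c_if_i(1).\end{cases}
\]
The numerator of $f_i$ decreases strictly to $0$, and its denominator increases from $1-s_i'(1)>0$. Both are continuous. So $g_i$ is well defined, continuous and nonincreasing, and it tends to infinity as the \emph{price} $\ell$ tends to $0$.

\begin{definition}[GLAM~\cite{LHB}]
When at least $nd$ jobs are present, the $nd$ jobs with the largest ratios of weight to remaining size hold one core each. When the system is nonempty but has fewer than $nd$ jobs, job $j$ holds $g_j(\ell)$ cores, where $\ell$ is the least price at which these allocations total at most $nd$.
\end{definition}

In the second case the total is exactly $nd$, by continuity. In the first case only the ratios of running jobs grow. So allocations change only at arrivals and departures.

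\subsection{The mean field optimality of GLAM}

\begin{theorem}
\label{thm:glam}
Under~\eqref{eq:strict}, GLAM is mean field optimal, and for large $d$,
\[
\overline T_d^{\,\textup{GLAM}}\le\Psi(n)+O(d^{-1/6}).
\]
\end{theorem}

\begin{proof}
The function $C(g(\ell))$ is continuous, equals $\sum_i\sigma_i<n$ for large $\ell$, and tends to infinity as $\ell\to0$. For large $d$ we can therefore choose a price $\ell_d$ such that $\kappa=g(\ell_d)$ satisfies $C(\kappa)=n-d^{-1/6}$. These target widths are bounded, because $s_i(k)=o(k)$. The identity
\[
\frac{\partial}{\partial k}\,\frac{c_i+\ell k}{s_i(k)}=\frac{s_i(k)-ks_i'(k)}{s_i(k)^2}\,\big(\ell-c_if_i(k)\big)
\]
shows that $g_i(\ell)$ minimizes $(c_i+\ell k)/s_i(k)$ over $k\ge1$. So $\kappa$ minimizes $\lambda J+\ell_dC$, and hence solves~\eqref{eq:relaxed} with budget $C(\kappa)$. By Lemma~\ref{lem:lower}, $J(\kappa)=\Psi(n)+O(d^{-1/6})$.

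Take all classes together, so that $R=nd-d^{5/6}$, and consider a congested time. If at least $nd$ jobs are present, each running job holds one core. Otherwise the current price exceeds $\ell_d$, since some job is below its target. In both cases no job is above its target and all $nd$ cores are in use. Thus GLAM has slack $\gamma=d^{5/6}$, and Lemma~\ref{lem:delay} gives $\overline T_d^{\,\textup{GLAM}}\le J(\kappa)+O(d^{-1/6})$. Optimality follows as in Theorem~\ref{thm:fw}. \qed
\end{proof}

\section{Conclusion}

FW-CAM and GLAM are mean field optimal for the same reason: whenever a job is short of its near-optimal width, the cores available to it are almost all held by jobs running at no more than theirs. Under the assumptions of Theorems~\ref{thm:fw} and~\ref{thm:glam}, one quadratic potential turns this property into a vanishing delay. The argument bypasses GLAM's fluid ODE, and makes no claim about its attractor. We do not claim that the convergence rates are sharp.

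\appendix

\section{Asymptotically linear speedup functions}

This appendix is needed only for FW-CAM, and only if $L_i:=\lim_{k\to\infty}k/s_i(k)$ is finite for some class.

\subsection{A unique solution gives bounded widths}

\begin{lemma}
\label{lem:bounded}
Suppose that~\eqref{eq:relaxed} has a unique solution $k^*$ at budget $n$. If $k^{(d)}$ solves~\eqref{eq:relaxed} at budget $b_d$ and $b_d\to n$, then $k^{(d)}\to k^*$.
\end{lemma}

\begin{proof}
Let $(u^{(d)},w^{(d)})$ and $(u^*,w^*)$ be the corresponding admissible pairs from the proof of Lemma~\ref{lem:lower}. They are bounded, so it suffices to consider a subsequence along which $(u^{(d)},w^{(d)})\to(u,w)$. The midpoint of $(u,w)$ and $(u^*,w^*)$ has positive coordinates and is a limit of admissible pairs, so it is admissible. It respects the budget $n$, and its cost is $\Psi(n)$ by continuity of $\Psi$. Uniqueness gives $(w_i+w_i^*)/(u_i+u_i^*)=k_i^*$, that is, $w_i=k_i^*u_i$. Since $w_i\ge\sigma_i>0$, we get $u_i>0$ and $k_i^{(d)}\to w_i/u_i=k_i^*$. \qed
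\end{proof}

\subsection{Infinite optimal widths}

When~\eqref{eq:relaxed} has no solution, \cite[Appendix~B]{LHB} modifies FW-CAM as follows. Allow $k_i=\infty$, in which case class $i$ contributes $0$ to $J$ and $\sigma_iL_i$ to $C$. Let $k^*$ solve this extended problem at budget $n$, and let $\mathcal I=\{i:k_i^*=\infty\}$. Each class $i\in\mathcal I$ receives a pool of $p_i=d\sigma_iL_i+(d\sigma_iL_i)^\beta$ cores, and its jobs use the whole pool one at a time, in order of arrival. The other classes run FW-CAM on the remaining cores. These number $n'd-O(d^\beta)$, where $n'=n-\sum_{i\in\mathcal I}\sigma_iL_i$.

\begin{proposition}
Suppose, as in~\cite{LHB}, that $k^*$ is unique and that the modified policy $\pi$ is defined for all large~$d$. Then $\overline T_d^{\pi}\to\Psi(n)$.
\end{proposition}

\begin{proof}
For $i\in\mathcal I$, the pool is a single server of speed $s_i(p_i)\ge p_i/L_i$, which is at least $d\sigma_i+\sqrt d$ for large $d$. As in Lemma~\ref{lem:input}(a), fact (K) shows that arrivals find mean work $O(\sqrt d)$. The mean response time of the class is therefore $O(d^{-1/2})$.

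If other classes remain, then $n'>\sum_{i\notin\mathcal I}\sigma_i$, since FW-CAM is defined for them. Their part of~\eqref{eq:relaxed} at budget $n'$ has the unique solution $(k_i^*)_{i\notin\mathcal I}$, with value $J(k^*)\le\Psi(n)$. Their budgets tend to $n'$, so Lemma~\ref{lem:bounded} shows that their widths converge to this solution. Each of their pools has slack $\Omega(d^\beta)$, by the computation in Theorem~\ref{thm:fw}, so Lemma~\ref{lem:delay} shows that their delays vanish. Hence $\limsup_d\overline T_d^{\pi}\le\Psi(n)$, and Lemma~\ref{lem:lower} supplies the matching lower bound. \qed
\end{proof}

\end{document}
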